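\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Over-Relaxed Expectation Maximization\\ in Classical and Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation maximization (EM) iteration, also called the Richardson--Lucy algorithm, is a basic method of statistical reconstruction. A common acceleration raises its multiplier to a power $\omega\in(1,2)$. In 1991 Iusem proved global convergence for $\omega\le1$, but only local convergence for the accelerated method. We settle the remaining question: for every $\omega>1$, global convergence fails. For $1<\omega<2$, the iteration started at the uniform vector can be captured by a stable periodic orbit, even with a positive matrix, exact data and a unique solution. We then give a rational update that has the same Jacobian at a positive solution and converges globally for all $1\le\omega<2$, without line search. Both results extend to maximum likelihood quantum state tomography. The convergence analysis builds on the measurement bound that Gao, Ji and Wei used for quantum iterative scaling. The cycles arise where this bound is nearly tight, and the convergence proof is a nonlinear form of it.
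\end{abstract}

\section{Introduction}

Maximum likelihood reconstruction from counts is a standard task in image restoration~\cite{Ric72,Luc74} and emission tomography~\cite{SV82}. One is given a nonnegative matrix $A$ with unit column sums and a vector $f$ of observed frequencies, and looks for $x\ge0$ such that $Ax$ best explains $f$. The EM algorithm is the case $\omega=1$ of
\begin{equation}\label{eq:power}
x_i\ \longmapsto\ x_i\,R_i(x)^{\omega},\qquad R_i(x)=\sum_j\frac{f_jA_{ji}}{(Ax)_j}.
\end{equation}
It converges from every positive starting point~\cite{Cov84,CT84}. Lin, Cheng and Li~\cite{LCL21} extended it to density matrices, with an $O(\ln d/T)$ error bound after $T$ steps in dimension $d$.

EM is slow, and Tanaka~\cite{Tan87} proposed taking $\omega>1$. Iusem~\cite{Ius91} proved that \eqref{eq:power} converges globally for $0<\omega\le1$. In the over-relaxed case he proved local convergence, boundedness of the iterates, and optimality of the limit whenever there is one. The local stability range $0<\omega<2$ was obtained again for nonnegative matrix factorization in~\cite{BBV10}. At the endpoint $\omega=2$, the identity matrix gives a neutral two-cycle, which is the known counterexample for the $R\rho R$ algorithm~\cite{RHKL07}. That cycle disappears as soon as $\omega<2$. To our knowledge, global convergence has not been decided for any $\omega\in(1,2)$.

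We decide it for all of them. Our convergence results draw on the analysis of quantum iterative scaling by Gao, Ji and Wei~\cite{GJW24}. They write the Jacobian of an iteration as $I-P^{-1}L$ with $P$ diagonal. They then prove $L\preceq P$ by completing a family of positive operators to a measurement and applying the monotonicity of the Bogoliubov--Kubo--Mori (BKM) inner product. We use this idea in the first and third of the three contributions below.

\paragraph{Jacobian Formula and Local Rate.}
For over-relaxed EM the Jacobian is $I-\omega P^{-1}L$, again with $0\preceq L\preceq P$. In the classical case this recovers the known local theory. In the quantum case, the BKM argument gives the exact spectral radius at a full-rank solution (Theorem~\ref{thm:local}).

\paragraph{Attracting Cycles for Every Exponent.}
The classical inequality $L\preceq P$ holds at every point, and it is an equality when each outcome identifies its source. The Jacobian is then $(1-\omega)I$, which is a contraction however far the point is from the solution. A closed orbit along which the inequality is nearly tight is therefore stable. Our main result, Theorem~\ref{thm:main}, constructs one for each $\omega\in(1,2)$.

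The difficulty is that a step overshoots by only a fraction of order $\omega-1$ of its length, so oscillations tend to die out. We design a measurement that turns many small overshoots into a single step of length about $10/(\omega-1)$ on a logarithmic scale. This step produces the next overshoot.

\paragraph{A Globally Convergent Acceleration.}
We apply the completed measurement to a whole step, with the operator Jensen inequality in place of BKM monotonicity. This reduces global convergence to a scalar inequality. The power $s^\omega$ violates that inequality for large $s$, but a rational correction of $\ln s$ satisfies it everywhere (Theorem~\ref{thm:safe}). For $\omega=1$ the resulting bound is that of~\cite{CT84,LCL21}.

Earlier safeguards use likelihood tests or line search~\cite{SR03,GGL14}, or lengthen a classical step while keeping it monotone~\cite{FI11,Yu12}. The last two works are closest in spirit. Our rule is a fixed function, applies to non-commuting measurements, and has a non-asymptotic guarantee.

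\section{Preliminary}

A measurement is a finite family of positive semidefinite $d\times d$ matrices with sum $I$. It is \emph{informationally complete} if it spans the Hermitian matrices. For $X\succeq0$ and $Y\succ0$, let
\[
D(X,Y)=\tr(X\ln X-X\ln Y-X+Y)\ge0 .
\]
The BKM inner product of Hermitian matrices at $\rho\succ0$ is $\langle X,Y\rangle_\rho=\int_0^1\tr(X\rho^sY\rho^{1-s})\,ds$. We write $\ln_+x=\max\{0,\ln x\}$.

We use four known results. In the first two, $(F_j)$ is a measurement and the $s_j$ are real numbers.
\begin{itemize}
\item \emph{BKM monotonicity}~\cite{Pet94}, in the form used in~\cite{GJW24}. For a state $\rho\succ0$ and $X=\sum_js_jF_j$,
\begin{equation}\label{eq:bkm}
\langle X,X\rangle_\rho\le\sum_js_j^2\tr(\rho F_j).
\end{equation}
\item \emph{Operator Jensen inequality}~\cite{HP03}. If $g$ is operator convex on an interval containing the $s_j$, then $g(\sum_js_jF_j)\preceq\sum_jg(s_j)F_j$. The functions $-\ln s$, $1/(2s+1)$ and $s^\omega$ for $1\le\omega\le2$ are operator convex on the positive half-line~\cite{Bha97}.
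\item \emph{Golden--Thompson inequality}~\cite{Bha97}. For Hermitian $X,Y$, we have $\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\item \emph{Ostrowski's theorem}~\cite{Ost66}. If the Jacobian of a $C^1$ map at a fixed point $\zeta$ has spectral radius $r<1$, then every orbit starting near $\zeta$ satisfies $\limsup_t\|\zeta_t-\zeta\|^{1/t}\le r$.
\end{itemize}
We call a periodic orbit \emph{stable} if the Jacobian of its return map has spectral radius less than $1$. By Ostrowski's theorem, it then has an open basin of attraction.

\section{Over-Relaxed Expectation Maximization}

Let $(E_j)_{j=1}^m$ be a measurement with $E_j\ne0$, and let $f_j>0$ with $\sum_jf_j=1$. Define
\[
\Phi(\rho)=\tr\rho-\sum_jf_j\ln\tr(E_j\rho),\qquad R(\rho)=\sum_j\frac{f_jE_j}{\tr(E_j\rho)}\succ0 .
\]
The function $\Phi$ is convex and has compact sublevel sets in the positive semidefinite cone. Its gradient is $I-R$, and $\tr(\rho R(\rho))=1$. Hence every minimizer $\rho_*$ satisfies
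\begin{equation}\label{eq:kkt}
R(\rho_*)\preceq I,\qquad\tr\rho_*=1 .
\end{equation}
The minimizers are exactly the maximum likelihood states. The minimizer is unique if the measurement is informationally complete.

For a function $\varphi$ on $(0,\infty)$ with $\varphi(1)=0$, we study the iteration
\begin{equation}\label{eq:iter}
\rho_{t+1}=T_\varphi(\rho_t),\qquad T_\varphi(\rho)=\exp\bigl(\ln\rho+\varphi(R(\rho))\bigr),\qquad\rho_0\succ0 .
\end{equation}
Throughout, $\beta=\omega-1$. The \emph{power rule} is $\varphi=\omega\ln$. It satisfies
\begin{equation}\label{eq:scale}
T_\varphi(c\rho)=c^{-\beta}\,T_\varphi(\rho),
\end{equation}
so normalizing after each step changes the iterates only by scalars. For $\omega=1$ it is the algorithm of~\cite{LCL21}. In the \emph{classical case}, $E_j=\diag(A_{j1},\dots,A_{jd})$ and $\rho=\diag(x)$, and the power rule is \eqref{eq:power}.

\section{Convergence Rate}

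The following two results are proved in Appendix~\ref{app:rate}. The first is the familiar classical computation. We state it at an arbitrary point, because we will use it far from the solution.

\begin{proposition}\label{prop:jac}
Let $A$ be nonnegative with no zero row or column, and let $f,x>0$. Define probability vectors $\pi_j$ by $\pi_{ji}=A_{ji}x_i/(Ax)_j$, and put
\[
P=\diag\Bigl(\sum_jf_j\pi_j\Bigr),\qquad L=\sum_jf_j\pi_j\pi_j^{\mathsf T}.
\]
In the variables $\ln x_i$, the Jacobian of \eqref{eq:power} is $I-\omega P^{-1}L$. The matrix $P^{-1}L$ is row stochastic and $0\preceq L\preceq P$. We have $L=P$ exactly when every $\pi_j$ is a point mass.
\end{proposition}

\begin{theorem}\label{thm:local}
Suppose the measurement is informationally complete and $\rho_*\succ0$. Let $\varphi$ be analytic near $1$, with $\varphi(1)=0$ and $\varphi'(1)=\omega>0$. In the variable $\ln\rho$, the Jacobian of $T_\varphi$ at $\rho_*$ is $I-\omega W$. Here $W$ does not depend on $\varphi$ and has real spectrum, with largest eigenvalue $1$ and smallest eigenvalue $\mu>0$. The spectral radius of the Jacobian is
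\[
\max\{|1-\omega|,\ |1-\omega\mu|\},
\]
which is less than $1$ if and only if $\omega<2$. The same holds on diagonal matrices in the classical case when $A$ has full column rank.
\end{theorem}

When $\mu$ is small, over-relaxation thus divides the asymptotic number of iterations by about $\omega$.

\section{Attracting Cycles}

\begin{theorem}\label{thm:main}
Let $1<\omega<2$. There are an entrywise positive matrix $A$, with unit column sums and full column rank, and a positive probability vector $x_*$, with the following property. For $f=Ax_*$, the iteration \eqref{eq:power} started at the uniform vector approaches a stable periodic orbit of period greater than $1$. The same happens for all instances sufficiently close to $(A,f)$.
\end{theorem}

For $\omega\ge2$ the choice $A=I$ already fails, since each step multiplies $\ln(x_i/f_i)$ by $1-\omega$. Together with Iusem's theorem, this gives the exact threshold: \emph{for $\omega>0$, the iteration \eqref{eq:power} converges on every instance if and only if $\omega\le1$.}

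To prove the theorem, we take all quantities to be powers of a large parameter $\lambda$, so that sums behave like maxima. This is the standard max-plus limit~\cite{Lit07}. We first prescribe the exponents of the orbit, and then choose the rows of $A$ to produce them.

A \emph{schedule} is a finite family of sequences $u_k:\mathbb Z_n\to\mathbb R$, one for each coordinate $k$. The \emph{velocity} and \emph{level} of $k$ at time $t$ are
\[
r_k(t)=\frac{u_k(t+1)-u_k(t)}{\omega},\qquad z_k(t)=u_k(t)+r_k(t)=\frac{u_k(t+1)+\beta u_k(t)}{\omega}.
\]
The numbers $u_k$, $r_k$ and $z_k$ are the intended exponents of $x_k$, $R_k$ and $x_kR_k$.

A \emph{detector} consists of a weight $w\in\mathbb R$, a nonempty set of coordinates called its members, and an offset $a_k\in\mathbb R$ for each member. It stands for a row of $A$ with entries $\lambda^{a_k}$ on the members and $0$ elsewhere, and with frequency $\lambda^w$. The \emph{signal} of a member at time $\tau$ is $u_k(\tau)+a_k$. Let $M(\tau)$ be the largest signal. A member \emph{owns} the detector at time $\tau$ if it alone attains this maximum. The \emph{excess} of member $k$ is
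\begin{equation}\label{eq:excess}
e_k(\tau)=w+a_k-M(\tau)-r_k(\tau)\ \le\ w-z_k(\tau).
\end{equation}
It compares the exponent of this row's term in $R_k$ with the intended exponent $r_k$. The inequality follows from $M(\tau)\ge u_k(\tau)+a_k$.

The detector \emph{serves} $(k,\tau)$ if $k$ owns it at time $\tau$ and $w=z_k(\tau)$. It is \emph{admissible} if, for every member $k$ and every time $\tau$, either it serves $(k,\tau)$ or $e_k(\tau)<0$.

The next two propositions are proved in Appendix~\ref{app:cycles}.

\begin{proposition}\label{prop:lift}
Let $1<\omega<2$. Suppose a finite family of admissible detectors serves every pair $(k,t)$ of a schedule. Then, for all large $\lambda$, the iteration \eqref{eq:power} for the corresponding $(A,f)$ has a stable periodic orbit with $x_k(t)=\Theta(\lambda^{u_k(t)})$.
\end{proposition}

\begin{proposition}\label{prop:schedule}
For every $1<\omega<2$ there is a schedule, not constant in time, in which every pair is served by an admissible detector. Its period and its number of coordinates are $e^{O(1/\beta)}$.
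\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the schedule of Proposition~\ref{prop:schedule} and one serving detector for each pair. For each coordinate, add a \emph{private} detector whose only member is that coordinate and whose weight is below all levels. These detectors are admissible by \eqref{eq:excess}. For large $\lambda$, Proposition~\ref{prop:lift} gives a stable orbit of period greater than $1$. We now adjust the instance in three steps.

\emph{Uniform start.} By \eqref{eq:scale} and $\beta<1$, the basin of the orbit is an open cone. It therefore contains a vector $(N_k)$ of positive integers. Replace column $k$ by a block of $N_k$ identical columns. Replace its private row by $N_k$ private rows, one for each copy, which share its frequency equally.

Vectors that are constant on each block stay so, and their block sums follow the old iteration. Hence every positive multiple of the all-ones vector is attracted to the lifted orbit. In logarithmic variables, the Jacobian along this orbit acts as before on block-constant perturbations. A zero-sum perturbation inside block $k$ affects, to first order, only the private rows. It is multiplied by $1-\omega\theta$, where $\theta\in(0,1]$ is the private row's share of $R_k$. Since $|1-\omega\theta|<1$, the lifted orbit is stable. The private rows also give full column rank.

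\emph{Normalization and exact data.} Dividing both $f$ and $x$ by $\sum_jf_j$ leaves $R$ unchanged, so we may assume $\sum_jf_j=1$. Let $x_*$ minimize $\sum_ix_i-\sum_jf_j\ln(Ax)_j$ over $x\ge0$. The private rows force $x_*>0$. Thus $R_i(x_*)=1$ for all $i$, and $\sum_ix_{*i}=1$. Multiply row $j$ of $A$ by $f_j/(Ax_*)_j$. This does not change the map $R$. The new matrix has column sums $R_i(x_*)=1$ and satisfies $Ax_*=f$.

\emph{Perturbation.} In a suitable norm, the return map is a contraction that sends a small closed ball around a point of the orbit into its interior. We choose the ball to be disjoint from its image under one step. The uniform vector enters the interior of this ball after finitely many steps. All these properties survive small changes of $(A,f)$. In particular, we may replace $A$ by a nearby positive matrix with unit column sums and reset $f=Ax_*$.
\end{proof}

\begin{corollary}
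For every $1<\omega<2$ there is an informationally complete rank-one measurement, with exact data from a full-rank state, for which the power rule started at $I/d$ does not converge.
\end{corollary}

\begin{proof}
Take $(A,f)$ from Theorem~\ref{thm:main}. For $\theta\in\{\pm1,\pm\mathrm i\}^d$, let $v_{j\theta}=\sum_k\theta_k\sqrt{A_{jk}}\,|k\rangle$. Put $E_{j\theta}=4^{-d}v_{j\theta}v_{j\theta}^\dagger$ and $f_{j\theta}=4^{-d}f_j$. These frequencies are the outcome probabilities of $\diag(x_*)$.

The sums $\sum_\theta E_{j\theta}=\diag(A_{j1},\dots,A_{jd})$ span the diagonal matrices. For $k\ne l$, the sum $\sum_\theta\bar\theta_k\theta_lE_{j\theta}$ is a nonzero multiple of $|k\rangle\langle l|$. So the measurement is informationally complete. Finally, $R(\diag x)=\diag(R_k(x))$, so the iterates are those of Theorem~\ref{thm:main}.
\end{proof}

\section{Acceleration by a Rational Update}

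By Theorem~\ref{thm:local}, the local rate depends on $\varphi$ only through $\varphi'(1)$. We are therefore free to change $\varphi$ away from $1$. Define the \emph{rational rule} by
\begin{equation}\label{eq:rational}
\varphi_\omega(s)=(2-\omega)\ln s+(\omega-1)\,\psi(s),\qquad\psi(s)=\frac{6(s-1)}{2s+1}.
\end{equation}
Since $\psi'(1)=2$, we have $\varphi_\omega'(1)=\omega$. A step costs as much as a step of the power rule.

Fix a minimizer $\rho_*$. By \eqref{eq:kkt}, the operators
\begin{equation}\label{eq:F}
F_j=\frac{f_jE_j}{\tr(E_j\rho_*)}\quad(1\le j\le m),\qquad F_0=I-R(\rho_*)
\end{equation}
form a measurement. As in~\cite{GJW24}, the added outcome will carry the value zero. For $\rho\succ0$, let
\[
s_0=0,\qquad s_j=\frac{\tr(E_j\rho_*)}{\tr(E_j\rho)}\quad(j\ge1),\qquad q_j=\tr(\rho F_j)\quad(j\ge0).
\]
Then $R(\rho)=\sum_{j\ge0}s_jF_j$, $\sum_{j\ge0}q_j=\tr\rho$, and $q_js_j=f_j$ for $j\ge1$. Consequently,
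\begin{equation}\label{eq:gap}
\Phi(\rho)-\Phi(\rho_*)=\sum_{j\ge0}q_j\,(s_j\ln s_j+1-s_j).
\end{equation}
Here and below, $s\ln s$ and $s\varphi(s)$ are read as $0$ at $s=0$. The following bound is proved in Appendix~\ref{app:bounds}.

\begin{proposition}\label{prop:descent}
Let $\varphi$ be operator concave on $(0,\infty)$. Let $g$ be operator convex on $[0,\infty)$, with $e^\varphi\le g$ on $(0,\infty)$. Then
\[
D(\rho_*,\rho)-D(\rho_*,T_\varphi(\rho))\ \ge\ \sum_{j\ge0}q_j\bigl(s_j\varphi(s_j)+1-g(s_j)\bigr).
\]
\end{proposition}

\begin{theorem}\label{thm:safe}
Let $1\le\omega<2$. For every instance, every $\rho_0\succ0$ and every minimizer $\rho_*$, the rational rule satisfies
\[
\sum_{t\ge0}\bigl(\Phi(\rho_t)-\Phi(\rho_*)\bigr)\le\frac{D(\rho_*,\rho_0)}{2-\omega}.
\]
For $\rho_0=I/d$, the average of the first $T$ iterates has error at most $\ln d/((2-\omega)T)$. All limit points of $(\rho_t)$ are minimizers. The sequence converges if the minimizer is unique, and it always converges in the classical case.
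\end{theorem}

\begin{proof}
We first show that $e^{\psi(s)}\le1+s\psi(s)$. Put $y=\psi(s)<3$, so that $s=(6+y)/(6-2y)$. The claim becomes
\[
h(y)=6+4y+y^2-(6-2y)e^y\ge0 .
\]
This holds because $h(0)=h'(0)=0$ and $h''(y)=2\bigl(1-(1-y)e^y\bigr)\ge0$. By convexity of the exponential,
\[
e^{\varphi_\omega(s)}\le g(s):=(1-\beta)s+\beta\bigl(1+s\psi(s)\bigr).
\]
The identities
\[
\psi(s)=3-\frac9{2s+1},\qquad s\psi(s)=3s-\frac92+\frac{9}{2(2s+1)}
\]
show that $\varphi_\omega$ is operator concave and $g$ is operator convex. Moreover,
\[
s\varphi_\omega(s)+1-g(s)=(1-\beta)(s\ln s+1-s).
\]
Proposition~\ref{prop:descent} and \eqref{eq:gap} now give
\begin{equation}\label{eq:fejer}
D(\rho_*,\rho_t)-D(\rho_*,\rho_{t+1})\ge(2-\omega)\bigl(\Phi(\rho_t)-\Phi(\rho_*)\bigr).
\end{equation}

Summing over $t$ proves the first claim. The second follows from convexity of $\Phi$ and $D(\rho_*,I/d)\le\ln d$. Since $\Phi(\rho_t)\to\Phi(\rho_*)$, the sequence is bounded and its limit points are minimizers. In the classical case, apply \eqref{eq:fejer} with $\rho_*$ a limit point. Then $D(\rho_*,\rho_t)$ is nonincreasing and tends to $0$ along a subsequence, so $\rho_t\to\rho_*$.
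\end{proof}

The same proposition shows that the power rule is safe for well-conditioned measurements.

\begin{corollary}\label{cor:kappa}
Let $1<\omega<2$. Suppose every $E_j$ is positive definite with condition number at most $\kappa$, and $\beta\kappa^\beta<1$. Then the normalized iterates of the power rule satisfy
\[
\sum_{t\ge0}\bigl(\Phi(\rho_t)-\Phi(\rho_*)\bigr)\le\frac{D(\rho_*,\rho_0)}{\omega(1-\beta\kappa^\beta)} .
\]
\end{corollary}

\begin{proof}
Take $g(s)=s^\omega$. When $\tr\rho=1$, all $s_j$ lie in $[0,\kappa]$. The function $h(s)=\omega s\ln s+1-s^\omega$ has $h(1)=h'(1)=0$ and $h''(s)=\omega(1-\beta s^\beta)/s$. Hence $h(s)\ge\omega(1-\beta\kappa^\beta)(s\ln s+1-s)$ on $[0,\kappa]$. Normalizing the new iterate does not increase $D(\rho_*,\cdot)$, so we can sum as before.
\end{proof}

\section{Discussions}

The power rule has two different thresholds. It is locally convergent at a nondegenerate full-rank solution for $\omega<2$, and it is globally convergent on all classical instances only for $\omega\le1$. The rational rule closes this gap for both classical and quantum data. Its advantage over EM lies in the local rate; the bound of Theorem~\ref{thm:safe} does not improve the worst-case constant of EM.

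Our counterexamples are very large and their entries span many orders of magnitude, so they do not show that failure is common in applications. Corollary~\ref{cor:kappa} shows that a large range is unavoidable: as $\omega\downarrow1$, a positive counterexample needs $\kappa\ge\beta^{-1/\beta}$. We do not know the smallest dimension in which a given exponent fails, or whether cycles occur for a single convolution kernel.

\begin{thebibliography}{99}\small
\bibitem{BBV10} R. Badeau, N. Bertin, E. Vincent. Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization. \emph{IEEE Trans. Neural Netw.} 21, 2010.
\bibitem{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Cov84} T. M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Trans. Inf. Theory} 30, 1984.
\bibitem{CT84} I. Csisz\'ar, G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Suppl. 1, 1984.
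\bibitem{FI11} C. F\'evotte, J. Idier. Algorithms for nonnegative matrix factorization with the $\beta$-divergence. \emph{Neural Comput.} 23, 2011.
\bibitem{GJW24} M. Gao, Z. Ji, F. Wei. Quantum maximum entropy inference and Hamiltonian learning. arXiv:2407.11473.
\bibitem{GGL14} D. S. Gon\c calves, M. A. Gomes-Ruggiero, C. Lavor. Global convergence of diluted iterations in maximum-likelihood quantum tomography. \emph{Quantum Inf. Comput.} 14, 2014.
\bibitem{HP03} F. Hansen, G. K. Pedersen. Jensen's operator inequality. \emph{Bull. London Math. Soc.} 35, 2003.
\bibitem{Ius91} A. N. Iusem. Convergence analysis for a multiplicatively relaxed EM algorithm. \emph{Math. Methods Appl. Sci.} 14, 1991.
\bibitem{LCL21} C.-M. Lin, H.-C. Cheng, Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747.
\bibitem{Lit07} G. L. Litvinov. The Maslov dequantization, idempotent and tropical mathematics: a brief introduction. \emph{J. Math. Sci.} 140, 2007.
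\bibitem{Luc74} L. B. Lucy. An iterative technique for the rectification of observed distributions. \emph{Astron. J.} 79, 1974.
\bibitem{Ost66} A. M. Ostrowski. \emph{Solution of Equations and Systems of Equations}. Academic Press, 1966.
\bibitem{Pet94} D. Petz. Geometry of canonical correlation on the state space of a quantum system. \emph{J. Math. Phys.} 35, 1994.
\bibitem{RHKL07} J. \v Reh\'a\v cek, Z. Hradil, E. Knill, A. I. Lvovsky. Diluted maximum-likelihood algorithm for quantum tomography. \emph{Phys. Rev. A} 75, 042108, 2007.
\bibitem{Ric72} W. H. Richardson. Bayesian-based iterative method of image restoration. \emph{J. Opt. Soc. Am.} 62, 1972.
\bibitem{SR03} R. Salakhutdinov, S. Roweis. Adaptive overrelaxed bound optimization methods. \emph{ICML}, 2003.
\bibitem{SV82} L. A. Shepp, Y. Vardi. Maximum likelihood reconstruction for emission tomography. \emph{IEEE Trans. Med. Imaging} 1, 1982.
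\bibitem{Tan87} E. Tanaka. A fast reconstruction algorithm for stationary positron emission tomography based on a modified EM algorithm. \emph{IEEE Trans. Med. Imaging} 6, 1987.
\bibitem{Yu12} Y. Yu. Monotonically overrelaxed EM algorithms. \emph{J. Comput. Graph. Statist.} 21, 2012.
\end{thebibliography}

\appendix

\section{Proofs for Convergence Rate}\label{app:rate}

\begin{proof}[Proof of Proposition~\ref{prop:jac}]
We have $P_{ii}=x_iR_i(x)$ and
\[
\frac{\partial\ln R_i}{\partial\ln x_k}=-\frac1{R_i}\sum_j\frac{f_jA_{ji}A_{jk}x_k}{(Ax)_j^2}=-\frac{L_{ik}}{P_{ii}} .
\]
This gives the Jacobian. The entries of $L$ are nonnegative and $\sum_kL_{ik}=P_{ii}$, so $P^{-1}L$ is row stochastic. Finally, $v^{\mathsf T}(P-L)v=\sum_jf_j\operatorname{Var}_{\pi_j}(v)$. This is nonnegative, and it vanishes for all $v$ exactly when all $\pi_j$ are point masses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
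Since $\rho_*\succ0$, we have $R(\rho_*)=I$. The operators $F_1,\dots,F_m$ of \eqref{eq:F} thus form a measurement, with $\tr(\rho_*F_j)=f_j$. Perturb $\ln\rho_*$ in a Hermitian direction $X$. By Duhamel's formula, $\tr(E_j\rho)$ has derivative $\langle E_j,X\rangle_{\rho_*}$. Hence $R$ has derivative $-W(X)$, where
\[
W(X)=\sum_j\frac{\langle F_j,X\rangle_{\rho_*}}{f_j}\,F_j .
\]
The derivative of the matrix function $\varphi$ at $I$ is multiplication by $\omega$. So the Jacobian is $I-\omega W$.

The map $W$ is self-adjoint for the BKM inner product, and it is positive definite because the $F_j$ span. Its eigenvalues are the nonzero eigenvalues of $P^{-1}L$, where now $P=\diag(f_j)$ and $L_{jk}=\langle F_j,F_k\rangle_{\rho_*}$. Inequality \eqref{eq:bkm} says that $L\preceq P$, so these eigenvalues are at most $1$. The value $1$ occurs because $W(I)=I$. In the classical case the same proof applies on the space of diagonal matrices.
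\end{proof}

\section{Proofs for Attracting Cycles}\label{app:cycles}

\subsection{From Schedules to Orbits}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
At time $t$, write $x_k=\lambda^{u_k(t)}e^{v_k}$. All limits below are as $\lambda\to\infty$, uniformly for $v$ in a compact set.

If $k$ is a member of detector $j$, then $f_j\pi_{jk}=O(\lambda^{z_k(t)+e_k(t)})$, where $e_k$ is its excess in that detector. If the detector does not serve $(k,t)$, admissibility makes this $o(\lambda^{z_k(t)})$. If it does, then $f_j=\lambda^{z_k(t)}$ and $\pi_{jk}\to1$. Let $c_k(t)\ge1$ be the number of detectors serving $(k,t)$. In the notation of Proposition~\ref{prop:jac},
\[
\lambda^{-z_k(t)}P_{kk}\to c_k(t),\qquad\lambda^{-z_k(t)}L_{kk}\to c_k(t).
\]
Since $P^{-1}L$ is row stochastic, it tends to $I$. Thus the Jacobian tends to $-\beta I$.

The next iterate is $x_k'=P_{kk}^{\,\omega}x_k^{-\beta}$, and $\omega z_k(t)-\beta u_k(t)=u_k(t+1)$. In the rescaled variables, the step from $t$ to $t+1$ therefore converges, together with its derivative, to
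\[
v_k\longmapsto-\beta v_k+\omega\ln c_k(t).
\]
The composition of the $n$ steps converges in the same sense to an affine map with linear part $(-\beta)^nI$. Consider the closed unit ball around the fixed point of this affine map. For large $\lambda$, the composition maps this ball into itself and has Jacobian of norm less than $1$ on it. Its fixed point gives the required orbit.
\end{proof}

\subsection{The Schedule}

This subsection and the next prove Proposition~\ref{prop:schedule}. For $c>0$ and integers $s\ge1$, put
\[
\nu_c(s)=-1+\ln_+(c/s).
\]
This is nonincreasing in $s$. Since $\sum_{s\ge1}\ln_+(c/s)\le\int_0^c\ln(c/s)\,ds=c$, we have
\begin{equation}\label{eq:nu}
\sum_{s=s_1}^{s_2}\nu_c(s)\le c-(s_2-s_1+1),\qquad\nu_c(s)-\nu_c(s')\le\ln\frac{s'}s<s'-s\quad(s<s').
\end{equation}
Let $V=10/\beta>10$. We define three kinds of sequences.

\paragraph{The pulse.}
Let $c=e^{V+1}$ and $U(s)=5-\omega\sum_{s'=1}^s\nu_c(s')$ for $s\ge0$. Then $U(1)=5-\omega V=-5-V$. By \eqref{eq:nu}, $U(s)>0$ for $s\ge c$. Let $B$ be the largest $s$ with $U(s)\le0$, so that
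\begin{equation}\label{eq:B}
\ln B<V+1 .
\end{equation}
The increments of $U$ are nondecreasing and at most $\omega<2$. Hence $U\le0$ on $[1,B]$, $U(B)>-2$, and $B\ge8$.

The period is $n=2B$. The pulse is defined by $u(-s)=U(s)$ for $0\le s\le B$, by $u(1)=-5\beta$, and by linear interpolation from time $1$ to time $B\equiv-B$. It has the following properties.
\begin{itemize}
\item At time $-s$, for $1\le s\le B$, its velocity is $\nu_c(s)$. In particular $r(-1)=V$ and $z(-1)=-5$.
\item At time $0$, called its \emph{peak}, $u=5$, $r=-5$ and $z=0$.
\item At times $1,\dots,B-1$, both $u$ and $z$ lie in $(-5,0]$, and $|r|\le1$.
\end{itemize}

\paragraph{The rungs.}
For $b=2,\dots,B$, let $c_b=b/e^3<b/20$. Rung $b$ has $u(-b)=0$, and its velocity at time $-s$ is $\nu_{c_b}(s)$ for $1\le s\le b$. By \eqref{eq:nu},
\begin{equation}\label{eq:rung}
u(-s+1)\le\omega\,(c_b-b+s-1)\qquad(1\le s\le b).
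\end{equation}
Thus $-\omega b\le u(0)<0$, and $u\le0$ on $[-b,0]$ by convexity. From time $0$ to time $n-b$, the rung returns linearly to $0$, with velocity in $(0,1]$.

\paragraph{The wedges.}
For integers $1\le q\le V+2$, the wedge of depth $q$ is $u(t)=-\omega\max\{0,q-|t|\}$, where $|t|$ is the cyclic distance from $0$. Its velocities lie in $[-1,1]$ and its levels are at least $-\omega q$.

\medskip
The schedule consists of all $n$ cyclic shifts of each of these sequences. By \eqref{eq:B}, it has $e^{O(1/\beta)}$ coordinates. Exactly one pulse peaks at each time. At every pair other than a peak,
\begin{equation}\label{eq:basic}
u\le0,\qquad z\le0,\qquad-1\le r\le V .
\end{equation}
Call such a pair \emph{slow} if $r\le1$ and \emph{fast} otherwise. The fast pair immediately before a peak is a \emph{launch}.

We claim that every fast pair $(i,t)$ other than a launch satisfies
\begin{gather}
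z_i(t)<-\omega\,(r_i(t)+2),\label{eq:deep}\\
r_i(t)-r_i(\tau)<|t-\tau|\quad\text{whenever $\tau\ne t$ and $z_i(\tau)\le z_i(t)$.}\label{eq:lip}
\end{gather}
It is enough to check the unshifted sequences. Write $t=-s$.

For rung $b$, a fast pair has $s<c_b$ and $r(t)+2=1+\ln(c_b/s)\le c_b$. By \eqref{eq:rung},
\[
z(t)<u(t+1)<\omega(2c_b-b)<-\omega c_b,
\]
which gives \eqref{eq:deep}. The velocities at times $t+1,\dots,n-b-1$ are positive, so the levels there exceed $z(t)$. Any $\tau$ in \eqref{eq:lip} therefore lies in $[-b,t)$, where \eqref{eq:nu} applies.

For the pulse, $s\ge2$. The velocity is positive and nondecreasing on $[t,-1]$, and
\[
z(\tau+1)=z(\tau)+\beta r(\tau)+r(\tau+1).
\]
So $z$ is strictly increasing there, and $z(t)+\omega r(t)\le z(t+1)\le-5<-2\omega$. This is \eqref{eq:deep}. Outside $[-B,-1]$ the levels exceed $-5$. Any $\tau$ in \eqref{eq:lip} therefore lies in $[-B,t)$, where \eqref{eq:nu} applies. This proves the claim.

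\subsection{The Detectors}

We give an admissible detector serving each kind of pair.

\paragraph{Peaks.}
Take weight $0$, and let the members be all pulses, with offset $0$. At each time the peaking pulse owns the detector and is served, and $M=5$. By \eqref{eq:basic}, every other member has excess at most $-5+1<0$.

\paragraph{Slow pairs.}
Let $(i,t)$ be slow. Take $w=z_i(t)\le0$. The members are $i$, with offset $a_i=2-u_i(t)\ge2$, and all other pulses except the one peaking at $t$, with offset $0$. Then $M(t)=2$, and $i$ owns the detector at time $t$, so $(i,t)$ is served. For $\tau\ne t$, the pulse peaking at $\tau$ is a member, so $M(\tau)\ge5$.

Consider any other pair $(k,\tau)$ with $k$ a member. There are three cases.
\begin{itemize}
\item It is not a peak and $k=i$. Then $w+a_i=r_i(t)+2\le3$, so $e_i(\tau)\le3-5+1<0$.
\item It is not a peak and $k\ne i$. Then $e_k(\tau)\le0-2+1<0$.
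\item It is a peak, so $z_k(\tau)=0$. If $w<0$, then $e_k(\tau)<0$ by \eqref{eq:excess}. If $w=0$, then $u_i(t)=0$, because $u_i(t)$ and $u_i(t+1)$ are both nonpositive at a slow pair. All offsets are then at most $2$. So $k$ owns the detector at time $\tau$ and is served.
\end{itemize}

\paragraph{Fast pairs other than launches.}
Let $(i,t)$ be such a pair. Take $w=z_i(t)$ and $q=\lfloor r_i(t)\rfloor+2$. There are two members. One is $i$, with offset $-u_i(t)$. The other is the wedge of depth $q$ centered at $t$, with offset $\omega q-\beta$.

The signal of the wedge is $\omega\min\{q,|\tau-t|\}-\beta$. It is negative at time $t$, when the signal of $i$ is $0$, so $(i,t)$ is served. For $\tau\ne t$ it gives $M(\tau)\ge\min\{q,|\tau-t|\}$.

By \eqref{eq:deep}, $w<-\omega q$. So the wedge always has negative excess, by \eqref{eq:excess}. The same inequality gives $e_i(\tau)<0$ whenever $z_i(\tau)>w$, which includes any peak of $i$. At the remaining times $\tau\ne t$,
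\[
e_i(\tau)=r_i(t)-r_i(\tau)-M(\tau)<0,
\]
by \eqref{eq:lip} and the bound $r_i(t)-r_i(\tau)\le r_i(t)+1<q$.

\paragraph{Launches.}
By shift invariance, consider the unshifted pulse $i$ at time $-1$. Take $w=z_i(-1)=-5$. The members are $i$, with offset $5+V$, and the unshifted rungs $b=2,\dots,B$, with offsets $\ln b+0.1$.

At time $-1$ the pulse has signal $0$. By \eqref{eq:rung} with $s=2$, the signal of rung $b$ is less than $1.1-0.95\,b+\ln b$, which is negative for $b\ge2$. So the launch is served.

Rung $s$ has $u=0$ at time $-s$, and $u_i>-5$ outside $[-B,-1]$. Therefore
\[
M(-1)=0,\qquad M(-s)\ge\ln s+0.1\quad(2\le s\le B),\qquad M(\tau)>V\quad(\tau\notin[-B,-1]).
\]
For the pulse and $2\le s\le B$, inequality \eqref{eq:nu} gives
\[
e_i(-s)=r_i(-1)-r_i(-s)-M(-s)\le-0.1 .
\]
Outside $[-B,-1]$ we have $z_i>w$, so the excess of the pulse is negative there too.

For rung $b$ and $1\le s\le B$, we have $r_b(-s)\ge\ln(b/s)-4$. This holds by definition if $s\le b$, and by \eqref{eq:basic} if $s>b$. Hence
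\[
e_b(-s)\le-5+(\ln b+0.1)-\ln s-\bigl(\ln(b/s)-4\bigr)=-0.9 .
\]
Outside $[-B,-1]$, inequalities \eqref{eq:B} and \eqref{eq:basic} give
\[
e_b(\tau)<-5+(V+1.1)-V+1<0 .
\]

Every pair is now served by an admissible detector, which proves Proposition~\ref{prop:schedule}. \qed

\section{Bounds on the Relative Entropy}\label{app:bounds}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Write $R=R(\rho)$ and $\rho'=T_\varphi(\rho)$. By \eqref{eq:iter},
\begin{equation}\label{eq:diff}
D(\rho_*,\rho)-D(\rho_*,\rho')=\tr\bigl(\rho_*\varphi(R)\bigr)+\tr\rho-\tr\rho' .
\end{equation}
For $\delta>0$, the operator Jensen inequality for the measurement \eqref{eq:F} gives
\[
\varphi(R+\delta F_0)\succeq\varphi(\delta)F_0+\sum_{j\ge1}\varphi(s_j)F_j .
\]
We have $\tr(\rho_*F_0)=0$ by \eqref{eq:kkt}, and $\tr(\rho_*F_j)=f_j=q_js_j$ for $j\ge1$. Take the trace against $\rho_*$ and let $\delta\to0$, which is allowed because $R\succ0$. We obtain
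\[
\tr\bigl(\rho_*\varphi(R)\bigr)\ge\sum_{j\ge1}q_js_j\varphi(s_j).
\]
Next, the Golden--Thompson inequality, the scalar bound $e^\varphi\le g$, and the operator Jensen inequality give, in turn,
\[
\tr\rho'\le\tr\bigl(\rho\,e^{\varphi(R)}\bigr)\le\tr\bigl(\rho\,g(R)\bigr)\le\sum_{j\ge0}q_j\,g(s_j).
\]
Substituting these two bounds and $\tr\rho=\sum_{j\ge0}q_j$ into \eqref{eq:diff} completes the proof.
\end{proof}

\end{document}
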